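\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}

\title{A short proof of the Azuma-type characterization\\ of $p$-uniform smoothness up to isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1<p\leq 2$. Luo proved that a Banach space is isomorphic to a $p$-uniformly smooth space exactly when its martingales with predictably bounded differences satisfy an Azuma-type inequality with exponent $p$. We give short, self-contained proofs of both implications, with explicit constants. Firstly, the inequality is obtained by applying Hoeffding's convexity argument to the hyperbolic cosine of the norm. Secondly, the smooth norm is constructed directly from the inequality, with no good-$\lambda$ argument and no appeal to Pisier's renorming theorem. Finally, under the same hypotheses, the proof raises the exponent in the tail bound from $p$ to the optimal value $p/(p-1)$.
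\end{abstract}

\section{Introduction}

The basic concentration inequality for martingales with bounded differences goes back to Hoeffding \cite{Ho} and Azuma \cite{Az}.

\begin{thm}[Hoeffding--Azuma]\label{HA}
If a real martingale satisfies $|f_j-f_{j-1}|\leq a_j$ for constants $a_1,\dots,a_n>0$, then
\[
\Pb\{|f_n-f_0|\geq r\}\leq 2\exp\Big\{-\frac{r^2}{2\sum_{j=1}^n a_j^2}\Big\},\qquad r\geq 0.
\]
\end{thm}

Its proof rests on one observation: a convex function on an interval lies below its chord.

In a Banach space $X$, the validity of such an estimate depends on the \emph{modulus of smoothness}
\[
\rho_X(\tau)=\sup\Big\{\frac{\|x+y\|+\|x-y\|}{2}-1:\ \|x\|=1,\ \|y\|=\tau\Big\}.
\]
For $1<p\leq2$, one calls $X$ \emph{$p$-uniformly smooth} if $\rho_X(\tau)\leq s\tau^p$ for some $s$ and all $\tau>0$. Pinelis \cite{Pin} extended Theorem \ref{HA} to $2$-uniformly smooth spaces by constructing a supermartingale from $\cosh(\lambda\|f_n\|)$. Naor \cite{Na} obtained a version from moment estimates, and noted that his method adapts to other uniformly smooth spaces. Luo \cite{Luo} allowed the bounds on the differences to be random, and introduced the following property.

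\begin{defn}
A Banach space $X$ has \emph{Azuma type $p$ with constant $K>0$} if
\begin{equation}\label{azuma}
\Pb\Big\{\sup_{n}\|f_n-f_0\|\geq r\Big\}\leq 2\exp\Big\{-\frac{r^p}{2Kb}\Big\},\qquad r\geq 0,
\end{equation}
whenever $(f_j)_{j\geq0}$ is an $X$-valued martingale, $(w_j)_{j\geq1}$ is a nonnegative predictable sequence, and $b>0$ is a number such that almost surely
\begin{equation}\label{bounds}
\|f_j-f_{j-1}\|\leq w_j\quad (j\geq1),\qquad \sum_{j=1}^\infty w_j^p\leq b.
\end{equation}
\end{defn}

The main theorem of \cite{Luo} (Theorems 3.3 and 3.7 there) has two parts. A space with $\rho_X(\tau)\leq s\tau^p$ has Azuma type $p$ with $K=O(s)$, and a space of Azuma type $p$ is isomorphic to a $p$-uniformly smooth one. For the first part, Luo proves the Hilbert space case by a differential inequality. He then uses an inequality for the duality map and a dimension reduction modelled on Ding, Lee and Peres \cite{DLP} to pass from $X$ to $\mathbb{R}^2$. For the second part, he combines a good-$\lambda$ inequality, Burkholder's integration lemma and Pisier's renorming theorem \cite{Pis}. This suggests two questions.
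\begin{itemize}
\item Does the chord argument behind Theorem \ref{HA} work in $X$ itself?
\item Can a smooth norm be read off directly from \eqref{azuma}?
\end{itemize}
Both answers are yes, and they give Luo's theorem in the following explicit form.

\begin{thm}\label{main}
Let $X\neq\{0\}$ be a Banach space and let $1<p\leq2$.
\begin{enumerate}[i)]
\item If $\rho_X(\tau)\leq s\tau^p$ for all $\tau>0$, then $X$ has Azuma type $p$ with constant $K=4s+2\leq 12s$.
\item If $X$ has Azuma type $p$ with constant $K$, then there is a norm $N$ on $X$ such that $N\leq\|\cdot\|\leq 2N$ and $\rho_{(X,N)}(\tau)\leq 64K\tau^p$ for all $\tau>0$.
\end{enumerate}
Consequently, $X$ has Azuma type $p$ if and only if it is linearly isomorphic to a $p$-uniformly smooth space.
\end{thm}

For i), we regard $\|f_n\|$ as a real process with a drift. By the definition of $\rho_X$, the drift at distance $t$ from the origin is at most $2sw_j^p/t^{p-1}$. The chord bound for $\cosh$ multiplies the drift by at most $\tanh t\leq t^{p-1}$, which cancels the singularity. The chord bound is Hoeffding's, and the $\cosh$ supermartingale is Pinelis'. In Euclidean spaces, Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{JS} recently obtained sharp estimates from a related affine majorant. Other reductions of the norm to a real martingale use regret bounds for mirror descent \cite{RS} or the derivative of the norm \cite{CM}. Here the norm is never differentiated, and no auxiliary martingale is built.

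For ii), we take an extremal function over martingales and glue two martingales together. This device comes from Pisier's proof \cite{Pis}, and the closest version is Wenzel's direct renorming of spaces of martingale type $p$ \cite{We}. Passing from a convex function to the Minkowski functional of a sublevel set is also standard; see \cite{DGZ}. Pisier and Wenzel start from an $L^p$ inequality, which would first have to be extracted from \eqref{azuma}. We keep the pathwise constraint \eqref{bounds} instead, and restore it by a dilation after gluing, so that no such inequality is needed.

Section 2 records the elementary facts that we use. Section 3 contains the whole proof of Theorem \ref{main}, and Section 4 gives two by-products. The self-normalized and double-indexed inequalities of \cite{Luo} are separate results and are not treated here.

In what follows, $1<p\leq2$, $X\neq\{0\}$ is a Banach space with closed unit ball $B_X$, and expectations of $X$-valued random variables are Bochner integrals.

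\section{Preliminaries}

\subsection{Facts from martingale theory}

Given a filtration $(\mathscr{F}_j)_{j\geq0}$, a sequence $(w_j)_{j\geq1}$ is \emph{predictable} if each $w_j$ is $\mathscr{F}_{j-1}$-measurable. We write $f^*=\sup_n\|f_n-f_0\|$. A martingale of finite length is extended by zero differences. Apart from the conditional Jensen inequality, we need only Ville's maximal inequality \cite{Vi}: if $(g_n)_{n\geq0}$ is a nonnegative supermartingale, then
\begin{equation}\label{ville}
\Pb\Big\{\sup_n g_n\geq a\Big\}\leq \frac{\E g_0}{a},\qquad a>0.
\end{equation}

\subsection{Facts from Banach space theory}

By homogeneity, the condition $\rho_X(\tau)\leq s\tau^p$ for all $\tau>0$ can be written as
\begin{equation}\label{smooth}
\|x\|^{p-1}\big(\|x+y\|+\|x-y\|-2\|x\|\big)\leq 2s\|y\|^p,\qquad x,y\in X.
\end{equation}
The choice $y=2x\neq0$ gives $s\geq2^{-p}\geq1/4$. In particular, $4s+2\leq12s$.

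\section{Azuma-type inequalities and $p$-uniformly smooth spaces}

We begin with the analogue of Hoeffding's lemma.

\begin{lem}\label{step}
Assume \eqref{smooth}. Let $\E'$ denote conditional expectation given a $\sigma$-algebra $\mathscr{G}$. Let $x\in X$ and $w\geq0$ be bounded $\mathscr{G}$-measurable random variables, and let $d$ be an $X$-valued random variable with $\|d\|\leq w$ and $\E'd=0$. Then
\[
\E'\cosh\|x+d\|\leq e^{(2s+1)w^p}\cosh\|x\|.
\]
\end{lem}

\begin{proof}
Put $t=\|x\|$ and $\xi=\|x+d\|-t$, so that $|\xi|\leq w$. Jensen's inequality gives $\E'\|x\pm d\|\geq t$. Hence, by \eqref{smooth},
\begin{equation}\label{drift}
0\leq t^{p-1}\,\E'\xi\leq t^{p-1}\,\E'\big(\|x+d\|+\|x-d\|-2t\big)\leq 2sw^p.
\end{equation}
On $[t-w,t+w]$ the function $\cosh$ lies below its chord, so
\begin{equation}\label{chord}
\cosh(t+\xi)\leq\cosh t\,\cosh w\,\Big(1+\tanh t\cdot\frac{\tanh w}{w}\cdot\xi\Big),
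\end{equation}
where the fraction is read as $1$ if $w=0$. For $v\geq0$ we have $\tanh v\leq\min\{v,1\}\leq v^{p-1}$. Thus the coefficient of $\xi$ inside the parentheses lies in $[0,t^{p-1}]$, and $\log\cosh w=\int_0^w\tanh v\,dv\leq w^p$. Applying $\E'$ to \eqref{chord} and using \eqref{drift}, we obtain
\[
\E'\cosh\|x+d\|\leq \cosh t\cdot e^{w^p}(1+2sw^p)\leq e^{(2s+1)w^p}\cosh t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} i)]
Assume \eqref{bounds}, and put $K=4s+2$. We may suppose that $f_0=0$ and $r>0$. Each $w_j$ and each $f_j$ is then bounded. For $\lambda>0$, apply Lemma \ref{step} with $\mathscr{G}=\mathscr{F}_{j-1}$, $x=\lambda f_{j-1}$, $d=\lambda(f_j-f_{j-1})$ and $w=\lambda w_j$. It shows that
\[
g_n=\cosh(\lambda\|f_n\|)\exp\Big\{-\frac K2\lambda^p\sum_{j=1}^n w_j^p\Big\}
\]
is a nonnegative supermartingale with $g_0=1$. On $\{f^*\geq r\}$ we have $\sup_ng_n\geq\frac12\exp\{\lambda r-K\lambda^pb/2\}$. Choose $\lambda$ so that $K\lambda^{p-1}b=r$, and put $u=r^p/(Kb)$. Then \eqref{ville} gives
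\begin{equation}\label{strong}
\Pb\{f^*\geq r\}\leq 2e^{-\lambda r/2}=2\exp\Big\{-\frac12u^{1/(p-1)}\Big\}.
\end{equation}
If $u\geq1$, then $u^{1/(p-1)}\geq u$ and \eqref{azuma} follows. If $u<1$, then \eqref{azuma} holds because $2e^{-u/2}>1$.
\end{proof}

\begin{rem}
The constant is not optimal. For a Hilbert space and $p=2$ one can take $s=1/2$, which gives $K=4$, whereas Pinelis' method gives $K=1$.
\end{rem}

We turn to the converse.

\begin{proof}[Proof of Theorem \ref{main} ii)]
\textbf{Step I. The norm.} Consider $X$-valued martingales $0=f_0,f_1,\dots,f_n$ of any finite length, on finite probability spaces with $\mathscr{F}_0$ trivial, whose differences have predictable bounds $w_j$ satisfying $4K\sum_jw_j^p\leq1$. Let $\M$ be the class of their terminal values $f_n$. For $F\in\M$, inequality \eqref{azuma} with $b=1/(4K)$ gives
\[
\E\|F\|^p=\int_0^\infty\Pb\{\|F\|^p\geq t\}\,dt\leq\int_0^\infty2e^{-2t}\,dt=1,
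\]
and hence $\E\|F\|\leq1$. Define
\[
U(x)=\sup_{F\in\M}\E\|x+F\|,\qquad x\in X.
\]
Since $0\in\M$, we have $\|x\|\leq U(x)\leq\|x\|+1$. The function $U$ is convex and $1$-Lipschitz, being a supremum of such functions. Like $\M$, it is invariant under multiplication by scalars of modulus one. So $\{U\leq2\}$ is a closed, convex, balanced set lying between $B_X$ and $2B_X$. It is therefore the unit ball of a norm $N$ with $N\leq\|\cdot\|\leq2N$. By continuity, $U=2$ on the unit sphere of $N$. As $U(0)\leq1$, convexity along rays gives
\begin{equation}\label{ray}
U(z)\leq1+N(z)\qquad\text{whenever }N(z)\leq1.
\end{equation}

\textbf{Step II. Smoothness.} Let $N(x)=1$ and $N(y)=\tau$. Put $a_\pm=N(x\pm y)$ and $m=(a_++a_-)/2$. We must show that $m-1\leq64K\tau^p$. By the triangle inequality, $m\geq1$ and $|m-a_\pm|\leq\tau$.

Write $x\pm y=a_\pm u_\pm$ with $N(u_\pm)=1$. The weights $\pi_\pm=a_\pm/(2m)$ sum to one, and
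\[
\pi_+u_++\pi_-u_-=\frac xm,\qquad
\Big\|u_\pm-\frac xm\Big\|=\frac{\|(m-a_\pm)u_\pm\pm y\|}{m}\leq\frac{4\tau}{m}.
\]

Take any $F_+,F_-\in\M$, and form a martingale starting at $0$ as follows. At time $1$, choose the sign $\pm$ with probability $\pi_\pm$ and make the step $u_\pm-x/m$, which has mean zero. Then continue with the differences of the martingale that defines $F_\pm$. Call the terminal value $H$. The constant $4\tau/m$, followed by the bounds belonging to $F_\pm$, is a predictable sequence of bounds $(w_j)$ for this martingale, and
\[
4K\sum_jw_j^p\leq\theta\leq\theta^p,\qquad\text{where }\theta=1+4K\Big(\frac{4\tau}{m}\Big)^p.
\]
Thus $H/\theta\in\M$, and \eqref{ray} yields
\[
\pi_+\E\|u_++F_+\|+\pi_-\E\|u_-+F_-\|=\E\Big\|\frac xm+H\Big\|\leq\theta\,U\Big(\frac{x}{m\theta}\Big)\leq\theta+\frac1m.
\]
The supremum of the left side over $F_+$ and $F_-$ is $\pi_+U(u_+)+\pi_-U(u_-)=2$. Hence $1-1/m\leq\theta-1$, that is,
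\[
m-1\leq m(\theta-1)=4^{p+1}Km^{1-p}\tau^p\leq64K\tau^p.\qedhere
\]
\end{proof}

The last assertion of Theorem \ref{main} follows from i) and ii), because Azuma type passes to equivalent norms. Indeed, if $N\leq\|\cdot\|\leq DN$ and \eqref{azuma} holds for $N$ with constant $K$, then it holds for $\|\cdot\|$ with constant $D^pK$.

\section{Two further inequalities}

In this section we assume that $\rho_X(\tau)\leq s\tau^p$ for all $\tau>0$, and we put $K=4s+2$.

\subsection{The optimal exponent}

For $p<2$ and large $r$, the bound \eqref{strong} is stronger than \eqref{azuma}. We restate it in terms of $q=p/(p-1)$.

\begin{cor}
Every $X$-valued martingale satisfying \eqref{bounds} with a predictable sequence $(w_j)$ obeys
\[
\Pb\{f^*\geq r\}\leq2\exp\Big\{-\frac{r^q}{2(Kb)^{q-1}}\Big\},\qquad r\geq0.
\]
\end{cor}

\begin{rem}
For real martingales with deterministic bounds, the exponent $q$ is classical; see \cite[Section 1.3]{LT}. It cannot be increased in any $X$. To see this, let $e$ be a unit vector and let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric signs. The martingale with differences $n^{-1/p}\varepsilon_je$ satisfies \eqref{bounds} with $b=1$, and $\Pb\{f^*\geq r\}\geq2^{-n}=2^{-r^q}$ at $r=n^{1/q}$.
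\end{rem}

\subsection{Conditionally symmetric martingales}

A martingale with differences $d_j$ is \emph{conditionally symmetric} if, for every $j$, changing the sign of $d_j$ preserves the law of $(d_1,\dots,d_j)$. The next inequality, of de la Pe\~na type, is indicated in \cite[Section 4.2]{Luo} and contains \cite[Corollary 3.4]{Luo}. We use the same standard change of filtration as that paper.

\begin{cor}
If $f$ is a conditionally symmetric $X$-valued martingale, then for all $r,b>0$,
\[
\Pb\Big\{\|f_n-f_0\|\geq r\text{ and }\sum_{j=1}^n\|d_j\|^p\leq b\text{ for some }n\Big\}\leq2\exp\Big\{-\frac{r^p}{2Kb}\Big\}.
\]
\end{cor}

\begin{proof}
Let $\mathscr{G}_j=\sigma(d_1,\dots,d_j,\|d_{j+1}\|)$. By symmetry, $\E(d_j\mid\mathscr{G}_{j-1})=0$. Both $\|d_j\|$ and the indicator $\chi_j$ of $\{\sum_{i\leq j}\|d_i\|^p\leq b\}$ are $\mathscr{G}_{j-1}$-measurable. So $h_n=\sum_{j\leq n}\chi_jd_j$ is a martingale satisfying \eqref{bounds} with $w_j=\chi_j\|d_j\|$. The event in question is contained in $\{h^*\geq r\}$, and Theorem \ref{main} i) applies.
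\end{proof}

\end{document}
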